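\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\rmA}{\mathbf{A}}
\newcommand{\rmD}{\mathbf{D}}
\newcommand{\rmE}{\mathbf{E}}
\newcommand{\rmF}{\mathbf{F}}
\newcommand{\rmG}{\mathbf{G}}
\newcommand{\rmI}{\mathbf{I}}
\newcommand{\rmL}{\mathbf{L}}
\newcommand{\rmS}{\mathbf{S}}
\newcommand{\va}{\bm{a}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vv}{\bm{v}}
\newcommand{\one}{\bm{1}}

\title{Signal Preserving Attention in Small Steps:\\ A Short Proof of Non-negativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signal Preserving Attention (SPA) makes deep transformers trainable without skip connections by initialising each attention matrix as a ratio $\rmL'\rmL^{-1}$ of Cholesky factors of two kernel matrices. A softmax layer can realise this ratio only if it has no negative entries, which He et al.\ (2023) proved for uniform and for exponentially decaying kernels. However, their proof for uniform kernels takes several pages of estimates. This raises a question: \emph{is there a simple reason for the non-negativity?} We give one. As the kernel varies, the rescaled Cholesky factor solves a linear differential equation. In its coefficient matrix, each diagonal entry is half a square, and each entry below the diagonal is a sum of two diagonal entries. The resulting proof computes no entry of any Cholesky factor, and covers all positive definite uniform kernels, including negatively correlated ones. We also derive the theorem for exponential kernels, with its closed form, from one matrix identity.
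\end{abstract}

\section{Introduction}\label{sec:intro}

When skip connections are removed from a deep transformer, the representations of different tokens quickly become aligned. This is the \textit{rank collapse} of \citet{dong2021}, which \citet{noci2022} connected to vanishing gradients for the queries and keys. \citet{he2023} prevented it with \textit{Signal Preserving Attention} (SPA), which prescribes the kernel matrix at every depth and then solves for the attention matrices. Later work has continued in this direction, by simplifying the transformer block \citep{he2024} and by making attention matrices orthogonal \citep{zhang2026}.

The main theoretical result of \citet{he2023} is that the attention matrices required by SPA are elementwise non-negative. It has two parts, for \textit{uniform} kernels (U-SPA, their Theorem~1) and for \textit{exponential} kernels (E-SPA, their Theorem~2). In the exponential case they state a closed form and check it entry by entry with geometric sums. Most of the work goes into the uniform case, which they prove by induction on the sequence length with the help of three lemmas. Two of these are inequalities between expressions involving square roots. The third uses the Cauchy--Schwarz inequality, a second induction to evaluate a sum, and a limit of infinite sequence length. We are not aware of any other proof in the literature.

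In this work we give short, self-contained proofs of both parts. For uniform kernels we differentiate the equation that defines the Cholesky factor, evaluate the result at two test vectors, and integrate. The sequence length stays fixed, and the only estimate is that a square is non-negative. The argument also treats every admissible correlation at once, whereas the original is written for positive correlations. We set up the problem in Section~\ref{sec:setting}, explain the idea in Section~\ref{sec:idea}, and give the complete proofs in Section~\ref{sec:proofs}.

\section{Problem setting}\label{sec:setting}

\paragraph{Cholesky factors} Fix a sequence length $T\geq 2$; the case $T=1$ is trivial. All matrices are real and $T\times T$. We write $\one$ for the all-ones vector, $\ve_i$ for the standard basis vectors, and $\rmA\geq0$ if all entries of $\rmA$ are non-negative. The \textit{Cholesky factor} of a positive definite $\Sigma$ is the unique lower triangular $\rmL$ with positive diagonal such that $\rmL\rmL^\top=\Sigma$. It depends smoothly on $\Sigma$, since the Cholesky algorithm uses only arithmetic operations and square roots of positive numbers. Products and inverses of lower triangular matrices are lower triangular, and their diagonals are obtained by multiplying and inverting entrywise.

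\paragraph{Signal Preserving Attention} In the attention-only model of \citet{he2023}, a layer with attention matrix $\rmA$ maps the kernel matrix $\Sigma$ to $\rmA\Sigma\rmA^\top$ at initialisation. To reach a target $\Sigma'$ while respecting the causal mask, SPA takes $\rmA=\rmL'\rmL^{-1}$, where $\rmL$ and $\rmL'$ are the Cholesky factors of $\Sigma$ and $\Sigma'$. Since $\rmA$ is implemented as a softmax with positively rescaled rows, one needs $\rmA\geq0$. The two kernels are taken from the same one of two families:
\begin{enumerate}
\item \textit{\textbf{Uniform}} (U-SPA): $\Sigma=(1-\rho)\rmI+\rho\one\one^\top$. The eigenvalues are $1-\rho$ and $1+(T-1)\rho$, so $\Sigma$ is positive definite exactly when $-\frac{1}{T-1}<\rho<1$.
\item \textit{\textbf{Exponential}} (E-SPA): $\Sigma_{i,j}=q^{|i-j|}$, where $q=\exp(-\gamma)$ and $0<\gamma\leq\infty$. We use the convention $0^0=1$, so that $\gamma=\infty$ gives $\Sigma=\rmI$.
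\end{enumerate}

\paragraph{Known tools} Explicit Cholesky factors are known for uniform kernels \citep{tong1990}, and more generally for rank-one modifications of diagonal matrices \citep{gill1974}, although we will not need them. For exponential kernels the factor expresses a first-order autoregression, and its bidiagonal inverse goes back to \citet{prais1954}. Differential equations for Cholesky factors are classical in square-root filtering \citep{morf1978}. Differentiating $\rmL\rmL^\top=\Sigma$ and multiplying by $\rmL^{-1}$ and $\rmL^{-\top}$ is the standard way to obtain them (\citealp[Theorem~A.1]{sarkka2013}; \citealp{murray2016}), and our first test vector is the diagonal part of that calculation. It is also classical that a linear differential equation with non-negative coefficients preserves non-negativity \citep[e.g.][]{farina2000}. Our contribution is the second test vector, which lets these tools settle the uniform case. Apart from the basic facts on Cholesky factors above, we prove everything we use.

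\section{Constructing non-negative attention matrices in small steps}\label{sec:idea}

\subsection{Multiplying out: the problem of cancellation}

A natural first attempt is to write down $\rmL'$ and $\rmL^{-1}$ and multiply them. This works well for exponential kernels, where $\rmL^{-1}$ has only two non-zero diagonals. For uniform kernels with $\rho>0$, however, every entry of $\rmL^{-1}$ below the diagonal is negative. An entry of the product is then one positive term minus a sum of others, and the two cancel exactly at $\rho'=\rho$. Any estimate of the sum must therefore be tight.

\subsection{Infinitesimal attention matrices}

SPA is designed so that the attention matrices of successive layers telescope:
\[
(\rmL''\rmL'^{-1})(\rmL'\rmL^{-1})=\rmL''\rmL^{-1}.
\]
Read from right to left, this splits one layer into two that each change the kernel by less. Products of non-negative matrices are non-negative, which suggests studying an infinitesimal change.

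After rescaling, the uniform kernels become $\rmI+t\one\one^\top$. If $\rmF(t)$ is the Cholesky factor, then the attention matrix from $t$ to $t+\epsilon$ is $\rmI+\epsilon\rmG+O(\epsilon^2)$, where $\rmG=\dot\rmF\rmF^{-1}$ and the dot denotes $\mathrm{d}/\mathrm{d}t$. All of these kernels fix each difference $\ve_i-\ve_j$. We will see that this forces
\[
\rmG_{i,j}=\rmG_{i,i}+\rmG_{j,j}\qquad(i>j),
\]
so that only the signs of the diagonal entries need to be checked.

\section{Theoretical results}\label{sec:proofs}

We now prove the theorems of \citet{he2023}, keeping their numbering.\footnote{The stated ranges contain every case in which both kernels are positive definite. The singular targets $\rho'=1$ and $\gamma'=0$ are immediate: there $\Sigma'=\one\one^\top$ has triangular factor $\rmL'=\one\ve_1^\top$, and the first row of $\rmL^{-1}$ is $\ve_1^\top$, so $\rmL'\rmL^{-1}=\one\ve_1^\top\geq0$.}

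\begin{theorem}[Non-negativity for U-SPA]\label{thm:unif}
Let $-\frac{1}{T-1}<\rho\leq\rho'<1$, and let $\rmL,\rmL'$ be the Cholesky factors of the uniform kernels with parameters $\rho,\rho'$. Then $\rmL'\rmL^{-1}\geq0$.
\end{theorem}

\begin{theorem}[Non-negativity for E-SPA]\label{thm:exp}
Let $0<\gamma'\leq\gamma\leq\infty$, and let $\rmL,\rmL'$ be the Cholesky factors of the exponential kernels with decay rates $\gamma,\gamma'$. Then $\rmL'\rmL^{-1}\geq0$.
\end{theorem}

The two proofs are independent. We begin with Theorem~\ref{thm:exp}, which is purely algebraic.

\subsection{Proof of Theorem~\ref{thm:exp}}

Put $q=\exp(-\gamma)$, $a=\sqrt{1-q^2}$ and $\rmD=\operatorname{diag}(1,a,\dots,a)$, and define $q',a',\rmD'$ from $\gamma'$ in the same way. Let $\lambda=a'/a$ and $\rmE=\rmD'\rmD^{-1}=\operatorname{diag}(1,\lambda,\dots,\lambda)$. The signs can be read off from the following closed form.

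\begin{theorem}\label{thm:closed}
In the setting of Theorem~\ref{thm:exp}, the lower triangular matrix $\rmA=\rmL'\rmL^{-1}$ has entries
\[
\rmA_{i,i}=\rmE_{i,i},\qquad \rmA_{i,j}=(q')^{i-j-1}\,(q'\rmE_{j,j}-q\lambda)\quad(i>j).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
We have $0\leq q\leq q'<1$, so $0<\lambda\leq1$. Hence $\rmE_{j,j}\geq\lambda>0$ and $q'\rmE_{j,j}\geq q\lambda$.
\end{proof}

To derive the closed form, let $\rmS$ be the shift matrix, with ones just below the diagonal and zeros elsewhere.

\begin{lemma}\label{lem:ar}
The Cholesky factor of $(q^{|i-j|})_{i,j}$ is $(\rmI-q\rmS)^{-1}\rmD$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ar}]
This matrix is lower triangular with positive diagonal. Its rows satisfy $\vr_1=\ve_1^\top$ and $\vr_i=q\vr_{i-1}+a\ve_i^\top$ for $i>1$, where $\ve_i^\top$ is orthogonal to all earlier rows. As $q^2+a^2=1$, every row is a unit vector, and $\langle\vr_i,\vr_j\rangle=q\langle\vr_{i-1},\vr_j\rangle=\dots=q^{i-j}$ for $i>j$.
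\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
The first row of $\rmS$ is zero, so $\rmE\rmS=\lambda\rmS$. Therefore
\[
\rmE(\rmI-q\rmS)=(\rmI-q'\rmS)\rmE+\rmS(q'\rmE-q\lambda\rmI).
\]
Multiply on the left by $(\rmI-q'\rmS)^{-1}=\sum_{k=0}^{T-1}(q'\rmS)^k$. By Lemma~\ref{lem:ar} the left side becomes $\rmA$, so
\[
\rmA=\rmE+\sum_{k=1}^{T-1}(q')^{k-1}\,\rmS^k\,(q'\rmE-q\lambda\rmI).
\]
The $k^{\text{th}}$ summand supplies the entries with $i-j=k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}

\subsubsection{Preliminaries}

For $t>-1/T$, let $\rmF(t)$ be the Cholesky factor of $\rmI+t\one\one^\top$. Put $s=\rho/(1-\rho)$ and $s'=\rho'/(1-\rho')$, so that $-1/T<s\leq s'$. Then $\rmL=\sqrt{1-\rho}\,\rmF(s)$ and $\rmL'=\sqrt{1-\rho'}\,\rmF(s')$, so it suffices to show that $\rmF(s')\rmF(s)^{-1}\geq0$.

Let $\rmG=\dot\rmF\rmF^{-1}$. This matrix is lower triangular, with $\rmG_{i,i}=\dot\rmF_{i,i}/\rmF_{i,i}$.

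\begin{lemma}\label{lem:gen}
$\rmG(t)\geq0$ for every $t>-1/T$.
\end{lemma}

\subsubsection{Main proof}

The matrix $\rmA(t)=\rmF(t)\rmF(s)^{-1}$ satisfies $\dot\rmA=\rmG\rmA$ and $\rmA(s)=\rmI$. Its rows $\va_1,\dots,\va_T$ therefore obey
\[
\frac{\mathrm{d}}{\mathrm{d}t}\,\frac{\va_i}{\rmF_{i,i}}
=\frac{\dot\va_i-\rmG_{i,i}\va_i}{\rmF_{i,i}}
=\frac{1}{\rmF_{i,i}}\sum_{k<i}\rmG_{i,k}\,\va_k .
\]
Suppose that the rows before the $i^{\text{th}}$ are non-negative on $[s,s']$, which is vacuous for $i=1$. By Lemma~\ref{lem:gen}, the entries of $\va_i/\rmF_{i,i}$ are then non-decreasing on $[s,s']$. They are non-negative at $s$, so $\va_i\geq0$ on $[s,s']$. By induction on $i$, we get $\rmA(s')\geq0$. \qed

\subsubsection{Proof of Lemma~\ref{lem:gen}}

Differentiating $\rmF\rmF^\top=\rmI+t\one\one^\top$ gives $\dot\rmF\rmF^\top+\rmF\dot\rmF^\top=\one\one^\top$. So at any fixed $t$, for every $\vv\in\mathbb{R}^T$,
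\begin{equation}\label{eq:key}
2\,\vv^\top\dot\rmF\rmF^\top\vv=(\one^\top\vv)^2 .
\end{equation}

\paragraph{On the diagonal} Take $\vv=\rmF^{-\top}\ve_i$. The left side of \eqref{eq:key} is $2(\rmF^{-1}\dot\rmF)_{i,i}=2\dot\rmF_{i,i}/\rmF_{i,i}=2\rmG_{i,i}$, and the right side is a square. Hence $\rmG_{i,i}\geq0$.

\paragraph{Below the diagonal} Take $\vv=\ve_i-\ve_j$ with $i>j$. Then $\one^\top\vv=0$, so $\rmF\rmF^\top\vv=\vv$, that is, $\rmF^\top\vv=\rmF^{-1}\vv$. Now \eqref{eq:key} reads $\vv^\top\rmG\vv=0$. Since $\rmG_{j,i}=0$, this says that $\rmG_{i,j}=\rmG_{i,i}+\rmG_{j,j}\geq0$. \qed

\section{Conclusion}

We have given short proofs that the attention matrices of U-SPA and E-SPA are non-negative, for every sequence length and over the full range of kernel parameters. For E-SPA, this follows from the bidiagonal form of the inverse Cholesky factor. For U-SPA, it follows because an infinitesimal layer is determined by its diagonal, and that diagonal is non-negative. Since the second argument needs no formula for the Cholesky factor, it may also help in finding other kernel families that softmax attention can realise.

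\end{document}
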